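# Dimension-free error bounds for multivariate synergies in logistic regression models with independent features

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Multivariate synergy is used to screen for interacting genetic markers. For logistic regression with independent binary features, Xu, Qian, Yu, Zhang and Cui showed that the synergy of a feature set is a quadratic function of the interaction parameters, up to an error $O(C^4)$ when all parameters are bounded by $C$. This estimate concerns one set, and its constant depends on the number of features.

**Results:** For independent features on finite alphabets, we prove that the errors summed over all sets of size $k$ are at most $K_k\mathbb E[\eta^4]$, where $\eta$ is the logit and $K_k$ depends only on $k$. The parameters need not be small. For the same features and any binary outcome, the total absolute synergy of order $k$ is also at most $K_k$. A version with a cubic remainder and a prevalence-dependent constant allows an arbitrary intercept and arbitrary effects outside the screened features. Examples show that $K_k$ must grow superexponentially along even orders.

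**Conclusions:** With independent features and a fixed order, the accuracy of the quadratic approximation across a whole screen is controlled by one moment of the logit, however many sets are screened.

**Keywords:** Feature selection, Synergistic interaction, Interaction information, Logistic regression, Hoeffding decomposition

## Background

A Genome-Wide Association Study (GWAS) that looks for interactions of order $k$ among $d$ markers must consider $\binom dk$ candidate sets. A common score for a candidate is its multivariate synergy with the outcome [1, 2]. To interpret such a screen, one needs to know how the scores relate to the parameters of the disease model.

Xu, Qian, Yu, Zhang and Cui [3] gave such a relation for logistic regression with independent binary features. Their main theorem approximates the synergy of one set by a squared linear combination of parameters, with remainder $O(C^4)$. Here $C$ bounds every parameter, including the intercept, and the implied constant depends on $d$.

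Other work addresses nearby questions. In [4], acyclic pairwise interaction graphs on uniform features are recovered with a different statistic. Mielniczuk and Teisseyre [5] compare the logistic and information-theoretic notions of interaction for pairs. Recently, Menesse et al. [6] obtained the full Taylor series of Shannon interdependence measures in Fourier coordinates, and observed that each variable in a surviving term occurs at least twice. They prove convergence when no state has more than twice its reference probability. We know of no earlier remainder bound that is uniform in $d$ after summation over the candidate sets.

The goal of this paper is to prove such a bound. It yields an entropic counterpart of the level-$k$ inequalities of Boolean analysis [7], whose first level has a proof by entropy [8]. Our argument uses Bourgain's square-function inequality and symmetrization [9, 10], Finner's inequality [11], and a standard type of moment bound for U-statistics [12]. Lemma 8 adapts the induction on the level that Keller, Lifshitz and Marcus [13] use for global functions, with a pointwise normalization in place of their globalness assumption.

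## Methods

### System model

Let $X_1,\dots,X_d$ be independent variables on finite alphabets, with values of probability zero discarded. The binary outcome $Y$ satisfies

$$\Pr(Y=1\mid X)=f(X)=\sigma(\eta(X)),\qquad \sigma(x)=1/(1+e^{-x}),$$

where $\eta$ is any real function. Logarithms are natural, and $[d]=\{1,\dots,d\}$. For a function $v$ of $X$, put

$$\mathbb E_Tv=\mathbb E[v\mid X_T],\qquad \Delta_Sv=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\mathbb E_Tv .$$

The $\Delta_S$ are the mutually orthogonal projections of the Hoeffding decomposition, and $\mathbb E_T=\sum_{S\subseteq T}\Delta_S$. For nonempty $S$, define

$$\mathcal M_S(\Phi,v)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\mathbb E\,\Phi(\mathbb E_Tv).$$

This is zero for affine $\Phi$, and equals $\|\Delta_Sv\|_2^2$ for $\Phi(u)=u^2$. With $\varphi(u)=u\log u+(1-u)\log(1-u)$, the multivariate synergy is

$$\mathcal S(X_S;Y)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}I(X_T;Y)=\mathcal M_S(\varphi,f).$$

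The model of [3], which we call the *binary model*, has $\Pr(X_i=1)=p_i$, $\Pr(X_i=-1)=q_i=1-p_i$ and $\eta=\sum_G\beta_G\prod_{i\in G}X_i$. Expanding around the means $p_i-q_i$ gives

$$\|\Delta_S\eta\|_2^2=\Big(\prod_{i\in S}4p_iq_i\Big)\Big[\sum_{G\supseteq S}\beta_G\prod_{i\in G\setminus S}(p_i-q_i)\Big]^2. \tag{1}$$

Theorem 1 of [3] therefore reads $\mathcal S(X_S;Y)=\frac18\|\Delta_S\eta\|_2^2+O(C^4)$.

### Simultaneous approximation of the multivariate synergies

Our main theorem controls all sets of a given size at once.

**Theorem 1** *For each $k\ge1$ there is a constant $K_k$, depending only on $k$, such that for all independent features and every logit $\eta$,*

$$\sum_{|S|=k}\Big|\mathcal S(X_S;Y)-\frac18\|\Delta_S\eta\|_2^2\Big|\le K_k\,\mathbb E[\eta^4].$$

*Proof* The argument is given in Additional file 1. □

In the binary model $|\eta|\le2^dC$, so any one term of this sum recovers the theorem of [3]. The sum has $\binom dk$ terms, yet the constant is free of $d$, the alphabets and the allele frequencies. In particular, at most $K_k\mathbb E[\eta^4]/t$ sets have an error above $t>0$.

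The next bound remains informative for strong signals. We enlarge $K_k$ so that it serves both statements.

**Theorem 2** *For independent features and any binary outcome, including a deterministic one,*

$$\sum_{|S|=k}|\mathcal S(X_S;Y)|\le K_k .$$

*Proof* The argument is given in Additional file 1. □

The case $k=1$ is the classical inequality $\sum_iI(X_i;Y)\le\log2$. For $k=2$, the theorem bounds $\sum_{i<j}I(X_i;X_j\mid Y)$ by an absolute constant.

### Arbitrary intercepts and background effects

A rare disease or a strong known locus makes $\mathbb E[\eta^4]$ large. In that case we expand around the background.

**Theorem 3** *Let the features be independent and let $R\subseteq[d]$. Write $\eta=\eta_0+\zeta$, where $\eta_0$ depends only on features outside $R$, and put $a=\mathbb E\sigma(\eta_0)$. Then*

$$\sum_{S\subseteq R,\ |S|=k}\Big|\mathcal S(X_S;Y)-\frac{\|\Delta_S(\sigma'(\eta_0)\zeta)\|_2^2}{2a(1-a)}\Big|\le K_{k,a}\,\mathbb E|\zeta|^3,$$

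*where $K_{k,a}$ depends only on $k$ and $a$.*

*Proof* The argument is given in Additional file 1. □

If $\zeta$ depends only on $X_R$, the approximation is that of Theorem 1 with $1/8$ replaced by $(\mathbb E\sigma'(\eta_0))^2/(2a(1-a))$. This factor is common to all candidates, so it does not change the ranking of the leading terms.

## Results

We now examine how far these bounds can be improved. The exponent 4 in Theorem 1 cannot be raised: for uniform binary features and $\eta=\beta\prod_{i\in S}X_i$, the series (2) below gives $\mathcal S(X_S;Y)=\beta^2/8-\beta^4/64+O(\beta^6)$.

### Range of validity of the quadratic approximation

**Corollary 4** *In the binary model with uniform features, suppose that $\beta_G=0$ for $|G|>m$. Let $V=\sum_G\beta_G^2$ and $V_k=\sum_{|S|=k}\beta_S^2>0$, and define the relative error*

$$\mathcal E_k=\frac1{V_k}\sum_{|S|=k}\big|8\mathcal S(X_S;Y)-\beta_S^2\big|.$$

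*Then $\mathcal E_k\le8\cdot9^mK_kV^2/V_k$ and $|\mathcal E_k-1|\le8K_k/V_k$.*

*Proof* The first bound follows from Theorem 1, (1) and Bonami's inequality $\mathbb E\eta^4\le9^mV^2$ [7]. The second follows from Theorem 2 and the triangle inequality. □

Fix $k$ and $m$, and let $V_k/V$ be bounded below. The relative error then tends to 0 as $V\to0$ and to 1 as $V\to\infty$, uniformly in $d$.

For example, suppose that all pairs have $|\beta_S|=C$ and all other parameters vanish. The approximation is accurate when $Cd\to0$ and fails when $Cd\to\infty$. Adding up the single-set bound below would prove accuracy only for $Cd^2\to0$.

### Dependence on the interaction order

**Theorem 5** *(a) For independent features and any one set $S$ of size $k\ge1$,*

$$\Big|\mathcal S(X_S;Y)-\tfrac18\|\Delta_S\eta\|_2^2\Big|\le2^{k-5}\,\mathbb E[\eta^4].$$

*(b) For each $\delta>0$ there are $c_\delta,C_\delta>0$ with the following property. For every even $k\ge2$, each of the inequalities*

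$$\mathcal S(X_{[k]};Y)\ge2^{k-C_\delta\sqrt k},\qquad \sum_{|S|=k}\mathcal S(X_S;Y)\ge(c_\delta k)^k$$

*holds in some binary model with uniform features and $|\eta|\le\delta$.*

*Proof* Put $u=2f-1=\tanh(\eta/2)$. Then

$$\varphi(f)=-\log2+\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}. \tag{2}$$

(a) The terms with $j\ge2$ have a sum between $0$ and $u^4/5$. By Jensen's inequality and $|u|\le|\eta|/2$, their contribution to the synergy is at most $2^{k-1}\mathbb E\eta^4/80$ in absolute value.

The term $j=1$ contributes $\frac12\|\Delta_Su\|_2^2$, which differs from $\frac18\|\Delta_S\eta\|_2^2$ by $\frac12\mathbb E[(u-\eta/2)\Delta_S(u+\eta/2)]$. We have $|u-\eta/2|\le|\eta|^3/24$, and $\Delta_S$ has norm at most $2^k$ on $L^4$. Hölder's inequality bounds the difference by $2^k\mathbb E\eta^4/48$. Finally, $1/160+1/48<1/32$.

(b) Take $u=\tau\cos(\alpha\sum_iX_i)$ with $\tau=\tanh(\delta/2)$. Let $U_j$ be a sum of $2j$ independent uniform signs. We have

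$$\mathbb E_Tu=\tau(\cos\alpha)^{d-|T|}\cos\Big(\alpha\sum_{i\in T}X_i\Big),\qquad \mathbb E\cos^{2j}\Big(\alpha\sum_{i\in T}X_i\Big)=\mathbb E\cos^{|T|}(\alpha U_j).$$

By (2) and the binomial theorem, every $S$ of size $k$ satisfies

$$\mathcal S(X_S;Y)=\sum_{j\ge1}\frac{\tau^{2j}(\cos\alpha)^{2j(d-k)}}{2j(2j-1)}\,\mathbb E\big[(\cos(\alpha U_j)-\cos^{2j}\alpha)^k\big].$$

All terms are nonnegative because $k$ is even. We keep one value of $j$ and the event $U_j=2j$, which has probability $4^{-j}$.

For the first inequality, choose $d=k$, $j=\lceil\sqrt k\rceil$ and $\alpha=\pi/(2j)$. Since $\cos^{2j}\alpha\ge1-j\alpha^2$, the synergy is at least

$$\frac{(\tau/2)^{2j}}{4j^2}\Big(2-\frac{\pi^2}{4j}\Big)^k\ge2^{k-C_\delta\sqrt k}.$$

For the second, choose $j=k$ and $\alpha=d^{-1/2}$. Then

$$\liminf_{d\to\infty}\sum_{|S|=k}\mathcal S(X_S;Y)\ge\frac{(\tau/2)^{2k}e^{-k}}{4k^2}\cdot\frac{(2k^2-k)^k}{k!}\ge\frac1{4k^2}\Big(\frac{\tau^2k}{4e}\Big)^k .$$

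A sufficiently large $d$ gives the claim. □

In these examples the quadratic terms sum to at most $\delta^2/8$. Hence the base 2 in (a) is optimal, and $K_k\ge(ck)^k$ for an absolute $c>0$ and all large even $k$. No dimension-free version of Theorem 1 can hold for the sum over all orders, even for uniformly small logits.

## Discussions

Independence cannot simply be dropped. If all features coincide, the sum in Theorem 2 equals $\binom dkI(X_1;Y)$. Since the alphabets are arbitrary, however, each feature may be a block of linked markers, provided that different blocks are independent.

Our statements concern population synergies, so sampling error must be handled separately. We have not computed a numerical value for $K_k$, and its optimal growth remains open.

## Conclusions

For independent features, we have replaced the single-set $O(C^4)$ remainder of [3] by a bound on the total error over all sets of a given order, with a constant that depends only on that order. The same analysis bounds the total synergy of each order and extends the approximation to arbitrary intercepts and background effects.

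## Additional file 1: Lemmas and proofs of Theorems 1–3

A Taylor expansion bounds a synergy by products of Hoeffding components in which each feature occurs at least twice. Such products can be summed over all sets with no loss in $d$. The difficulty is that the derivatives of $\varphi$ are unbounded near 0 and 1. We handle it by fixing the features that change a conditional mean by an appreciable factor, and expanding only in the others.

Throughout, $K$ denotes a constant that depends only on $k$ and may change from line to line.

### Known inequalities

Let $Q_lv=(\sum_{|G|=l}(\Delta_Gv)^2)^{1/2}$. Bourgain's inequality ([9]; see (1.6) and Theorem 3.1 in [10]) states that

$$\|Q_lv\|_q\le C_{l,q}\|v\|_q\qquad(1<q<\infty). \tag{3}$$

It applies to our features because they can be realized as functions of independent uniform variables.

Bonami's inequality [7] states that a polynomial $F$ of degree at most $l$ in independent uniform signs satisfies $\|F\|_q\le(q-1)^{l/2}\|F\|_2$ for $q\ge2$.

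Subsets $A_1,\dots,A_n$ of $J$ form a *double cover* if each element of $J$ lies in at least two of them. For a double cover, a finite set $\mathcal Y$ and functions $h_j\ge0$ on $\mathcal Y^{A_j}$, Finner's inequality [11] gives

$$\sum_{z\in\mathcal Y^J}\prod_j\sqrt{h_j(z_{A_j})}\le\prod_j\Big(\sum_{\mathcal Y^{A_j}}h_j\Big)^{1/2}. \tag{4}$$

This form follows by summing over one entry at a time and applying Cauchy–Schwarz.

### Kernels

A *point* is a pair $(i,x)$, with mass $\mu(i,x)=\Pr(X_i=x)$. For $B\subseteq[k]$, a tuple of points $z_B$ is *proper* if its feature indices are distinct. Every function of tuples is taken to be zero on improper tuples. A nonnegative function of $z_B$ is a *kernel on $B$*. Integrals over tuples use product measures.

Fix an integer $L\ge1$, let $\lambda=\mu/L$, and define

$$\|h\|_*=\max_{I\subseteq B}\ \max_{z_I}\int h(z_I,z_{B\setminus I})\,d\lambda(z_{B\setminus I}).$$

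Fixing entries, or integrating them against $\lambda$, does not increase this norm. We also have a *product rule*. If $h_1$ is a kernel on $B$, and each $h_2(z_B,\cdot)$ is a kernel of norm at most $M$ on a disjoint set $J$, then $\|h_1h_2\|_*\le M\|h_1\|_*$. To see this, integrate the free entries in $J$ first.

Let $\mathcal X_\theta$ be the random set that retains each point $(i,X_i)$ independently with probability $\theta$. For a kernel on $B$ with $|B|=l$, put $N_\theta(h)=\sum_{z\in\mathcal X_\theta^B}h(z)$. Its mean is $(\theta L)^l\int h\,d\lambda$.

**Lemma 6** *For every integer $q\ge1$, $\|N_\theta(h)\|_q\le(\theta L+ql)^l\|h\|_*$.*

*Proof* Expand $\mathbb EN_\theta(h)^q$ over $q$ tuples. The probability that all their points lie in $\mathcal X_\theta$ is at most the product of $\theta L\lambda(w)$ over the distinct points $w$. Sum over the last tuple, according to the set $I$ of positions at which it repeats an earlier point. The resulting factor is at most

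$$\sum_{I\subseteq B}(ql)^{|I|}(\theta L)^{l-|I|}\|h\|_*=(\theta L+ql)^l\|h\|_* .$$

Repeat for the remaining tuples. □

**Lemma 7** *If $A_1,\dots,A_n$ is a double cover of $J\subseteq[k]$, $n\le2k$, and $h_j$ is a kernel on $A_j$, then $\|\prod_j\sqrt{h_j}\|_*\le K\prod_j\|h_j\|_*^{1/2}$.*

*Proof* Fixing entries leaves a product of the same form, so it suffices to bound the full integral. By (4) on the set $\mathcal X_{1/L}$ and Hölder's inequality,

$$\int\prod_j\sqrt{h_j}\,d\lambda\le\mathbb E\prod_jN_{1/L}(h_j)^{1/2}\le\prod_j\|N_{1/L}(h_j)\|_n^{1/2}.$$

Now apply Lemma 6 with $\theta L=1$. □

### Normalized Hoeffding components

For a function $v$ of $X$, let $v^{z_T}$ be the function obtained by substituting the values listed in $z_T$, and let $v(z_T)=\mathbb Ev^{z_T}$. Write $\bar v=\mathbb Ev$ and $\Delta v(z_A)=\sum_{T\subseteq A}(-1)^{|A\setminus T|}v(z_T)$.

Call $v$ *admissible* if $v>0$ and $\max v\le e^L\min v$. Substitution preserves admissibility. For admissible $v$, Jensen's inequality under the density $v/\bar v$ gives

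$$\mathbb E[vF]\le e^{L/q}\,\bar v\,\|F\|_q\qquad(q\ge1). \tag{5}$$

Define the normalized component

$$g_v(z_A)=\frac{\Delta v(z_A)}{\sum_{T\subseteq A}v(z_T)}\in[-1,1].$$

**Lemma 8** *If $v$ is admissible, then $\|g_v^2\|_*\le K$ on every $A\subseteq[k]$.*

*Proof* We use induction on $l=|A|$, the case $l=0$ being trivial. For nonempty $I\subseteq A$, group the terms in the numerator and denominator of $g_v$ by their intersection with $I$. This gives

$$g_v(z_A)^2\le\sum_{T\subseteq I}g_{v^{z_T}}(z_{A\setminus I})^2 .$$

By induction, $\|g_v^2\|_*\le K+\Gamma$, where $\Gamma=\int g_v^2\,d\lambda$. It remains to bound $\Gamma$.

For $G\subseteq[d]$ of size $l$, let $\gamma_G=\Delta_Gv/\sum_{T\subseteq G}\mathbb E_Tv$, so that $N_1(g_v^2)=l!\sum_G\gamma_G^2$. We claim that

$$\Big\|\sum_G\Delta_G\gamma_G\Big\|_{2L}\le(8L)^{l/2}\Big\|\sum_G\gamma_G^2\Big\|_L^{1/2}. \tag{6}$$

Let $X'$ be an independent copy of $X$. For uniform signs $\varepsilon$, let $X^\varepsilon$ use $X_i$ if $\varepsilon_i=1$ and $X_i'$ otherwise. Put $\varepsilon^G=\prod_{i\in G}\varepsilon_i$ and $\tilde\gamma_G=2^l\,\mathbb E_\varepsilon[\varepsilon^G\gamma_G(X^\varepsilon)]$. Then $\mathbb E[\tilde\gamma_G\mid X]=\Delta_G\gamma_G$.

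Exchanging $X_i$ and $X_i'$ changes the sign of $\tilde\gamma_G$ when $i\in G$, and leaves it fixed otherwise. Hence $\sum_G\tilde\gamma_G$ has the same law as $\sum_G\varepsilon^G\tilde\gamma_G$. By the Jensen and Bonami inequalities, the left side of (6) is at most $(2L)^{l/2}\|\sum_G\tilde\gamma_G^2\|_L^{1/2}$. Since $\tilde\gamma_G^2\le4^l\,\mathbb E_\varepsilon\gamma_G(X^\varepsilon)^2$ and each $X^\varepsilon$ has the law of $X$, Minkowski's inequality proves (6).

The denominator of $\gamma_G$ is at least $\bar v$, so $\bar v\gamma_G^2\le\gamma_G\Delta_Gv$. Using the self-adjointness of $\Delta_G$, then (5), (6) and Lemma 6, we get

$$\frac{L^l\Gamma}{l!}=\sum_G\mathbb E\gamma_G^2\le\frac1{\bar v}\,\mathbb E\Big[v\sum_G\Delta_G\gamma_G\Big]\le\sqrt e\,(8L)^{l/2}\big((L+Ll)^l(K+\Gamma)\big)^{1/2}.$$

The powers of $L$ cancel. Thus $\Gamma\le K(K+\Gamma)^{1/2}$, which bounds $\Gamma$. □

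Put $c=4^{-k-2}$. Call $z_J$ *light for $v$* if $|g_v(z_A)|\le c$ for all nonempty $A\subseteq J$. For such a tuple, let $v^*=\max_{T\subseteq J}v(z_T)$. Then $|\Delta v(z_A)|\le2^kv^*|g_v(z_A)|$, so $v^*\le\bar v+4^kcv^*$ and $v^*\le2\bar v$. Consequently,

$$|\Delta v(z_A)|\le2^{k+1}\bar v\,|g_v(z_A)|\quad(A\subseteq J),\qquad\sum_{\emptyset\ne A\subseteq J}|\Delta v(z_A)|\le\bar v/8. \tag{7}$$

A *weight with base $T$* is a function

$$\omega(z)=\prod_{j=1}^n\frac{v(z_{T\cup D_j})}{v(z_T)},$$

where $T,D_1,\dots,D_n\subseteq[k]$ are disjoint and the $D_j$ are nonempty. We allow $n=0$, which gives $\omega=1$. There are at most $K$ weights.

**Lemma 9** *Let $v$ be admissible, $h$ a kernel on $[k]$, and $\omega$ a weight with base $T$. For every $A\subseteq T$ and every $z_A$,*

$$\int h\,\omega\;d\lambda(z_{[k]\setminus A})\le K\|h\|_* .$$

*Proof* It suffices to show that multiplying a kernel by $v(z_{T\cup D})/v(z_T)$ and integrating over $z_D$ increases its norm by a factor of at most $K$. We can then integrate over $D_1,\dots,D_n$ in turn.

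Fixing entries in $T$ replaces $v$ by another admissible function, and entries outside $T\cup D$ can be fixed or integrated first. We therefore need only prove

$$\int h\,\frac{v(z_{T\cup D})}{v(z_T)}\,d\lambda\le K \tag{8}$$

for kernels $h$ on $T\cup D$ with $\|h\|_*\le1$. We use induction on $|T|$, and put $l=|T\cup D|$.

If $z_T$ is light, as it always is for $T=\emptyset$, then $v(z_T)\ge\bar v/2$ by (7). By (5) with $q=L$ and Lemma 6, these tuples contribute at most

$$\frac{2}{\bar vL^l}\,\mathbb E[vN_1(h)]\le2e(1+l)^l .$$

Otherwise, $c^{-2}g_v(z_A)^2\ge1$ for some nonempty $A\subseteq T$. For fixed $z_A$, the induction hypothesis for $v^{z_A}$ bounds the integral over the other entries by $K$. These tuples thus contribute at most $K\sum_A\int g_v(z_A)^2\,d\lambda$, which is bounded by Lemma 8. This proves (8). □

### The Taylor remainder

For a proper tuple $z=z_{[k]}$ and $t\in[0,1]^k$, let

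$$v_t=\sum_{A\subseteq[k]}t^A\Delta v(z_A),\qquad t^A=\prod_{i\in A}t_i .$$

This function is affine in each $t_i$ and equals $v(z_T)$ at the vertex $\mathbf 1_T$. It therefore stays between $\min v$ and $\max v$. Define

$$\mathcal D_iF=F|_{t_i=1}-F|_{t_i=0}-\partial_iF|_{t_i=0}=\int_0^1(1-t_i)\,\partial_i^2F\,dt_i ,$$

and put $\mathcal D_J=\prod_{i\in J}\mathcal D_i$ and $W^v_\Phi(z)=\mathcal D_{[k]}\Phi(v_t)$.

**Lemma 10** *(a) If $\Phi$ is smooth on $[\min v,\max v]$, then $\sum_{|S|=k}|\mathcal M_S(\Phi,v)|\le\int|W_\Phi^v|\,d\mu$.*

*(b) Let $J\subseteq[k]$ and $w(t)=\sum_{A\subseteq J}t^Ab_A$, where the $b_A$ are vectors with at most $2^k$ coordinates. Suppose that the partial derivatives of order $n$ of a smooth function $F$ are bounded by $M_n$ on $w([0,1]^J)$. Then*

$$|\mathcal D_JF(w)|\le K\sum_{n\le2k}M_n\sum_{(A_1,\dots,A_n)}\ \prod_j\|b_{A_j}\|_\infty ,$$

*where the inner sum runs over double covers of $J$ by nonempty sets. For $J=\emptyset$, only the empty cover occurs.*

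*Proof* (a) Fix the feature indices of $z$, forming a set $S$, and average over their values. At $t_i=0$, the function $v_t$ does not depend on the $i$th value, while $\partial_iv_t$ has mean zero in that value. So every term of $W^v_\Phi$ that contains a derivative has mean zero. The remaining terms have total mean $\mathcal M_S(\Phi,v)$.

(b) Use the integral form of $\mathcal D_J$ and the chain rule. Each term is a derivative of $F$ of order $n\le2|J|$ times $n$ derivatives of coordinates of $w$. Since $\partial_i^2w=0$, these are derivatives $\partial_{A_j'}$ along nonempty sets $A_j'$ that cover each element of $J$ exactly twice. Finally, $\|\partial_{A'}w\|_\infty\le\sum_{A\supseteq A'}\|b_A\|_\infty$. □

The next lemma treats the singularity. Its loss is $L$, whereas a direct bound on the derivatives of the logarithm would lose a power of $e^L$.

**Lemma 11** *If $v$ is admissible, there is a kernel $h$ on $[k]$ with $\|h\|_*\le K$ such that*

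$$|W^v_{\log}|\le L\,h\sum_\omega\omega ,$$

*where the sum runs over all weights.*

*Proof* Scaling $v$ changes neither $W^v_{\log}$ nor the weights, so assume $e^{-L}\le v\le1$. Fix a proper tuple $z$.

*Step 1: choice of the fixed entries.* Start with $P=\emptyset$. As long as there are $T\subseteq P$ and a nonempty $A\subseteq[k]\setminus P$ with $|g_{v^{z_T}}(z_A)|>c$, add $A$ to $P$. When this stops, put $J=[k]\setminus P$. Then $z_J$ is light for every $v^{z_T}$ with $T\subseteq P$.

There are at most $K$ possible sequences of pairs $(T,A)$. To each sequence attach the kernel

$$h_0(z_P)=\prod_{(T,A)}c^{-2}g_{v^{z_T}}(z_A)^2 .$$

It is at least 1 at any tuple that produces the sequence. By Lemma 8 and the product rule, $\|h_0\|_*\le K$.

*Step 2: exact evaluation on $P$.* For $T\subseteq P$, the value of $v_t$ at $t_P=\mathbf 1_T$ is $v(z_T)w_T(t_J)$, where

$$w_T(t_J)=\sum_{A\subseteq J}t^A\,\frac{\Delta v^{z_T}(z_A)}{v(z_T)} .$$

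By (7), $w_T\in[7/8,9/8]$.

The function $\mathcal D_P\log v_t$ is a signed sum of the values of $\partial_D\log v_t$ at $t_P=\mathbf 1_T$, over disjoint $T,D\subseteq P$. For $D=\emptyset$, this value is $\log v(z_T)+\log w_T$. For $D\ne\emptyset$, apply the chain rule and write each derivative of $v_t$ as a finite difference. The value is then a linear combination, with coefficients bounded by $K$, of terms

$$\prod_j\frac{v(z_{T\cup D_j})}{v(z_T)}\ \prod_j\frac{w_{T\cup D_j}}{w_T},$$

where the $D_j$ are disjoint nonempty subsets of $D$. The first product is a weight. Hence $\mathcal D_P\log v_t=F((w_T)_{T\subseteq P})$, where $F$ and its derivatives up to order $2k$ are bounded by $KL\sum_\omega\omega(z)$ when all $w_T\in[7/8,9/8]$.

*Step 3: expansion on $J$.* For nonempty $A\subseteq J$, put $h_A=\sum_{T\subseteq P}g_{v^{z_T}}(z_A)^2$. By (7), the coefficient of $t^A$ in each $w_T$ is at most $2^{k+1}\sqrt{h_A}$ in absolute value. Lemma 10(b) gives

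$$|W^v_{\log}(z)|\le KL\Big(\sum_\omega\omega(z)\Big)\,h_0(z_P)\sum_{(A_1,\dots,A_n)}\prod_j\sqrt{h_{A_j}},$$

where the last sum runs over double covers of $J$ by at most $2k$ nonempty sets.

For each fixed $z_P$, that sum is a kernel on $J$ of norm at most $K$, by Lemmas 7 and 8. By the product rule, its product with $h_0$ has norm at most $K$. Summing these products over all sequences of Step 1, and multiplying by $K$, gives $h$. □

### Approximation on the probability scale

**Proposition 12** *Let $a\in(0,1)$ and $r=3$, or let $a=1/2$ and $r=4$. For every $f$ with values in $[0,1]$,*

$$\sum_{|S|=k}\Big|\mathcal M_S(\varphi,f)-\frac{\|\Delta_Sf\|_2^2}{2a(1-a)}\Big|\le K_{k,a}\,\mathbb E|f-a|^r .$$

*Proof* In this proof $K$ may also depend on $a$. By continuity, assume $0<f<1$. Put $\xi=f-a$, $\kappa=\mathbb E|\xi|^r$ and $a_*=\min(a,1-a)$.

Let $\Psi$ be $\varphi$ minus its quadratic Taylor polynomial at $a$. Since $\varphi'''(1/2)=0$, the function $\Psi$ vanishes to order at least $r$ at $a$. Since $\varphi''(a)=1/(a(1-a))$, Lemma 10(a) reduces the claim to $\int|W_\Psi^f|\,d\mu\le K\kappa$.

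Call $z_A$ *large* if $|\Delta\xi(z_A)|>2^{-k-1}a_*$, where $A$ may be empty. Let $\mathcal B$ be the set of proper tuples $z_{[k]}$ that have a large subtuple.

*Outside $\mathcal B$.* Here $|f_t-a|\le\rho\le a_*/2$, where $\rho=\sum_{A\subseteq[k]}|\Delta\xi(z_A)|$. Apply Lemma 10(b) with $M_n=K\rho^{\max(r-n,0)}$, and expand the powers of $\rho$. This bounds $|W_\Psi^f|$ by $K$ times a sum of at most $K$ products $\prod_{j\le n}|\Delta\xi(z_{A_j})|$. In each product, $r\le n\le2k+4$ and the sets $A_j$, now possibly empty, form a double cover of $[k]$. By (4) on $\mathcal X_1$, Hölder's inequality, (3) and $|\xi|\le1$,

$$\int\prod_{j\le n}|\Delta\xi(z_{A_j})|\,d\mu\le K\,\mathbb E\prod_{j\le n}Q_{|A_j|}\xi\le K\,\mathbb E|\xi|^n\le K\kappa .$$

*On $\mathcal B$.* By Markov's inequality and (3),

$$\mu\{z_A\text{ large}\}\le K\sum_{|G|=|A|}\mathbb E|\Delta_G\xi|^r\le K\,\mathbb E(Q_{|A|}\xi)^r\le K\kappa. \tag{9}$$

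Fixing a large subtuple and integrating over the other entries shows that every kernel $h$ on $[k]$ satisfies

$$\int_{\mathcal B}h\,d\mu\le K\kappa L^k\|h\|_* . \tag{10}$$

The identity $u\log u=(u+1)\log(u+1)-1-\int_0^1\log(u+s)\,ds$ gives

$$W_\Psi^f=W_{\Psi_0}^f-\int_0^1\big(W_{\log}^{f+s}+W_{\log}^{1-f+s}\big)\,ds, \tag{11}$$

where $\Psi_0$ and its derivatives up to order $2k$ are bounded by $K$ on $[0,1]$.

For the first term of (11), take $L=1$. The function $1+f$ is admissible, and $|\Delta f(z_A)|\le2^{k+1}|g_{1+f}(z_A)|$ for nonempty $A$. By Lemmas 10(b), 7 and 8, the kernel $|W_{\Psi_0}^f|$ has norm at most $K$. By (10), its integral over $\mathcal B$ is at most $K\kappa$.

For the other terms, let $v=f+s$ or $v=1-f+s$. This function is admissible for $L=\lceil\log(2/s)\rceil$. Take $h$ from Lemma 11, and let $\omega$ be a weight with base $T$. Split $\int_{\mathcal B}h\omega\,d\mu$ into two parts.

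- If $z_T$ has no large subtuple, then $v(z_T)\ge a_*/2$ and $\omega\le(4/a_*)^k$. By (10), this part is at most $K\kappa L^k$.
- Otherwise $z_A$ is large for some $A\subseteq T$. For fixed $z_A$, Lemma 9 bounds the $\mu$-integral over the other entries by $KL^k$. By (9), this part is also at most $K\kappa L^k$.

Therefore

$$\int_{\mathcal B}|W^v_{\log}|\,d\mu\le K\kappa\,\lceil\log(2/s)\rceil^{k+1}.$$

The right side is integrable over $0<s<1$, so (11) completes the proof. □

### Proofs of the theorems

For functions $\xi,\ell$ and $r\in\{3,4\}$, Cauchy–Schwarz, Hölder's inequality and (3) give

$$\sum_{|S|=k}\Big|\|\Delta_S\xi\|_2^2-\|\Delta_S\ell\|_2^2\Big|\le\mathbb E\big[Q_k(\xi-\ell)\,Q_k(\xi+\ell)\big]\le K\|\xi-\ell\|_{r/(r-1)}\|\xi+\ell\|_r . \tag{12}$$

*Proof of Theorem 1* Let $\xi=f-1/2$ and $\ell=\eta/4$. Then $|\xi|\le|\eta|/4$ and $|\xi-\ell|\le|\eta|^3/48$. Proposition 12 with $r=4$ gives

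$$\sum_{|S|=k}\big|\mathcal S(X_S;Y)-2\|\Delta_S\xi\|_2^2\big|\le K\,\mathbb E\eta^4 .$$

By (12) with $r=4$, replacing $\xi$ by $\ell$ costs at most $K\|\eta\|_4^3\|\eta\|_4=K\,\mathbb E\eta^4$. Finally, $2\|\Delta_S\ell\|_2^2=\frac18\|\Delta_S\eta\|_2^2$. □

*Proof of Theorem 2* Apply Proposition 12 with $a=1/2$, and use $\sum_{|S|=k}\|\Delta_Sf\|_2^2\le\operatorname{Var}f\le1/4$. □

*Proof of Theorem 3* For $S\subseteq R$, we have $\mathcal S(X_S;Y)=\mathcal M_S(\varphi,\mathbb E_Rf)$. Independence gives $\mathbb E_R\sigma(\eta_0)=a$. Put

$$\xi=\mathbb E_Rf-a=\mathbb E_R[\sigma(\eta_0+\zeta)-\sigma(\eta_0)],\qquad\ell=\mathbb E_R[\sigma'(\eta_0)\zeta].$$

Since $|\sigma'|$ and $|\sigma''|$ are at most 1, we have $|\xi|,|\ell|\le\mathbb E_R|\zeta|$ and $|\xi-\ell|\le\mathbb E_R\zeta^2$. Hence $\|\xi\|_3,\|\ell\|_3\le\|\zeta\|_3$ and $\|\xi-\ell\|_{3/2}\le\|\zeta\|_3^2$. Apply Proposition 12 to $\mathbb E_Rf$, and then (12), both with $r=3$. The theorem follows because $\Delta_S\ell=\Delta_S(\sigma'(\eta_0)\zeta)$ for $S\subseteq R$. □
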